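# Gaussian Kernels of Fixed Width Approximate Almost Every Analytic Decision Boundary at a Polynomial Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a Gaussian RBF kernel of *fixed* width approximates, for the hinge loss, noise-free distributions whose decision boundary is a typical real-analytic hypersurface in $\mathbb R^d$. Such a kernel cannot approximate a typical analytic *function* at any polynomial rate. Nevertheless, for almost every analytic *boundary* and every marginal distribution with geometric noise exponent $\alpha$, the approximation error function is at most $\lambda^{\alpha d/(\alpha d+2)}$ up to a subpolynomial factor. This exponent is sharp. For the uniform marginal it equals $1/3$ in every dimension, as for a hyperplane, although no function in the reproducing kernel Hilbert space separates the classes. The exceptional boundaries cannot be removed: in the sense of Baire category, most analytic boundaries admit no positive exponent.

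The proof rests on a theorem on polynomial approximation. If a relative error is allowed besides the absolute one, then almost every analytic function can be approximated superexponentially fast in the degree. We establish this by showing that products of the tails of a random Chebyshev series span a large space of polynomials in a well-conditioned way.

## 1 Introduction

Learning rates for support vector machines with hinge loss (L1-SVM's) usually assume that the reproducing kernel Hilbert space (RKHS) approximates the distribution at a polynomial rate. For a Gaussian kernel whose width is kept fixed, this assumption is widely regarded as almost never satisfied. We ask whether it can follow from smoothness of the *decision boundary*. For analytic boundaries it turns out that the answer is yes with probability one, and no on a residual set.

We first fix the setting. Let $d\ge2$, let $X$ be the closed unit ball of $\mathbb R^d$, and let $P$ be a distribution on $X\times\{-1,1\}$ with marginal $P_X$ and $\eta(x):=P(1|x)$. We write $\mathcal R_P(f)$ for the probability that $\operatorname{sign}f(x)\neq y$. The hinge risk is $\mathcal R_{l,P}(f):=\mathbb E\max\{0,1-yf(x)\}$, and $\mathcal R_{l,P}$ is its infimum over all measurable $f$. Let $H_\sigma$ be the RKHS of $\exp(-\sigma^2|x-x'|^2)$ on $X$. Following Scovel and Steinwart [11] we put

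$$a_\sigma(\lambda):=\inf_{f\in H_\sigma}\big(\lambda\|f\|_{H_\sigma}^2+\mathcal R_{l,P}(f)\big)-\mathcal R_{l,P},\tag{1}$$

and say that $H_\sigma$ *approximates $P$ with exponent* $\beta$ if $a_\sigma(\lambda)\le C\lambda^\beta$ for all $\lambda>0$. The closest earlier results are these:

- Smale and Zhou [12] showed that a fixed Gaussian kernel approximates functions of finite smoothness very slowly. On these grounds [11, Sect. 2] and [15, Sect. 2.4] expect that only very restrictive conditions give an exponent $\beta>0$.
- If $\sigma$ grows as $\lambda\to0$, a geometric noise exponent $\alpha$ yields the order $\lambda^{\alpha/(\alpha+1)}$, see [11, Thm. 2.14]. The later refinements in [13, Ch. 8] and [7] also let the width vary.
- Chen, Wu, Ying and Zhou [4] treated noise-free distributions whose label is the sign of some $f$ in the RKHS with $P_X(|f|\le t)\le Ct^s$. Scaling $f$ gives the exponent $s/(s+2)$. For $H_\sigma$ this requires the boundary to lie in the zero set of an entire function.

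We consider labels $y=\operatorname{sign}g(x)$ where $g$ is merely real-analytic. Locating the boundary to within $t$ by truncating a series for $g$ takes a polynomial of degree $k\sim\log(1/t)$. Such a polynomial costs a norm of up to $k^{ck}$ in $H_\sigma$, so this approach gives no positive exponent. We show that for almost every $g$ one nevertheless has

$$a_\sigma(\lambda)\le\lambda^{\frac{\alpha d}{\alpha d+2}-o(1)}\tag{2}$$

for every fixed $\sigma$. We also show that, almost surely, no nonzero entire function vanishes on the boundary, so the criterion of [4] does not apply. As a consequence of (2), the L1-SVM with fixed width and polynomially decreasing regularization learns these distributions with rate $1/n$ up to logarithms.

The reason for (2) is that a classifier need not be close to $g$. It suffices to be close to $g$ times some positive function, and we use this freedom to lower the degree to about $(\log\frac1t)^{1-\delta}$. Pigeonhole arguments are known to produce polynomials that are superexponentially small on an analytic hypersurface (cf. [5]), but they do not control the sign elsewhere. Zero sets of random polynomials have been compared with zero sets of lower degree in [6] and [2], where the aim is to preserve the topology. We need both the correct sign and superexponential accuracy. Our starting point is that on $\{g=0\}$ each tail of the series of $g$ agrees with a polynomial of low degree. We show that products of tails represent all polynomials of a much higher degree. The badly represented directions are removed in $2d$ rounds, each using random coefficients on which the earlier rounds do not depend.

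Section 2 contains the definitions and results. Section 3 compares $H_\sigma$ with spaces of polynomials. The degree reduction is carried out in Section 4 and turned into an approximation theorem in Section 5. Section 6 derives (2) and the learning rates, and Section 7 treats the exceptional boundaries. Noisy labels are dealt with in the Appendix.

## 2 Definitions and Results

We write $u\preceq v$ if $u\le Cv$ for a constant $C$, and $u\sim v$ if also $v\preceq u$. Throughout,

$$L:=\log\frac1\lambda,\qquad\delta:=\frac1{4d^2+2},\qquad Q:=[-1,1]^d .$$

Fix $r>1$. The scaled Chebyshev polynomials $e_j$ are given by $e_j(\cos\theta)=r^{-j}\cos j\theta$, and for $\nu\in\mathbb N_0^d$ we put $e_\nu(x):=\prod_ie_{\nu_i}(x_i)$ and $|\nu|:=\sum_i\nu_i$. For $f=\sum f_\nu e_\nu$ let $\|f\|_r:=\sum|f_\nu|$. By the product formula for cosines, the real functions with $\|f\|_r<\infty$ form a Banach algebra $\mathcal A_r$, and $|f|\le\|f\|_r$ on $Q$. By Bernstein's classical theorem, every function that is real-analytic near $Q$ lies in $\mathcal A_r$ for some $r>1$.

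The next definition gives the meaning of "almost every".

**Definition 2.1** We call $g=\sum_\nu\xi_\nu e_\nu$ a *random analytic function* if the $\xi_\nu$ are independent real random variables and there is a $\kappa\ge1$ such that, for all $\nu$, both $\mathbb E|\xi_\nu|$ and a Lebesgue density of $\xi_\nu$ are bounded by $(|\nu|+2)^\kappa$.

**Example 2.2** The $\xi_\nu$ may be standard normal. They need not be centered: we may take *any* $g_0\in\mathcal A_r$ and any $\varepsilon>0$, and perturb the $\nu$-th coefficient of $g_0$ uniformly within $\pm\varepsilon(|\nu|+2)^{-d-1}$. Our almost sure statements are therefore prevalent in $\mathcal A_r$ in the sense of [8].

For a continuous $g$ let $\Gamma:=\{x\in X:g(x)=0\}$, and let $\mathcal P(g)$ be the set of distributions with $yg(x)>0$ almost surely. The labels are constant if $\Gamma=\emptyset$, so we disregard this case. Put $\tau_x:=\operatorname{dist}(x,\Gamma)$. According to [11, Def. 2.10], a distribution $P\in\mathcal P(g)$ has *geometric noise exponent* $\alpha$ if $\int e^{-\tau_x^2/t}dP_X\preceq t^{\alpha d/2}$. By Markov's inequality and integration by parts this is equivalent to

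$$P_X(\tau_x\le t)\preceq t^{\alpha d},\qquad t>0.\tag{3}$$

Our main result is the following.

**Theorem 2.3** *Let $g$ be a random analytic function. Almost surely on the event $\Gamma\ne\emptyset$, the following holds for all $\sigma>0$, all $0<\alpha<\infty$ and all $P\in\mathcal P(g)$.*

*(i) If $P$ has geometric noise exponent $\alpha$, then there is a constant $C$ such that for all small $\lambda>0$*

$$a_\sigma(\lambda)\le\lambda^{\frac{\alpha d}{\alpha d+2}}\exp\big(CL^{1-\delta}(\log L)^2\big).$$

*In particular, $H_\sigma$ approximates $P$ with every exponent $0<\beta<\frac{\alpha d}{\alpha d+2}$.*

*(ii) If $P_X$ has a Lebesgue density $\sim|g|^{\alpha d-1}$ on $X$, then $P$ has geometric noise exponent $\alpha$, and $a_\sigma(\lambda)\succeq\lambda^{\frac{\alpha d}{\alpha d+2}}$ for $0<\lambda\le1$.*

**Remark 2.4** The exponent equals $\alpha/(\alpha+2/d)$. For $d\ge3$ it exceeds the exponent $\alpha/(\alpha+1)$ obtained in [11] with varying widths and no assumption on the shape of the boundary. For the uniform marginal, where $\alpha=1/d$, the two values are $1/3$ and $1/(d+1)$.

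The elements of $H_\sigma$ extend to entire functions. The next theorem therefore shows that Theorem 2.3 is not caused by a separating function hidden in $H_\sigma$.

**Theorem 2.5** *Let $g$ be a random analytic function. Almost surely on the event $\Gamma\neq\emptyset$, the only entire function on $\mathbb C^d$ that vanishes on $\Gamma$ is zero.*

The null set in Theorem 2.3 is topologically large. Let $\mathcal U$ be the open set of those $g\in\mathcal A_r$ that take both signs on $X$, and let $P_g\in\mathcal P(g)$ have the uniform marginal.

**Theorem 2.6** *Let $\sigma>0$. The set of $g\in\mathcal U$ for which $H_\sigma$ approximates $P_g$ with some exponent $\beta>0$ is meagre in $\mathcal U$.*

The restriction to noise-free distributions is needed as well. The following observation is in the spirit of [12].

**Proposition 2.7** *Assume that $P_X$ has a Lebesgue density and that each of the sets $\{\eta>\frac12\}$, $\{\eta<\frac12\}$ and $\{\eta\notin\{0,\frac12,1\}\}$ has positive probability. Then $a_\sigma(\lambda)\ge\exp(-CL/\log L)$ for some $C$ and all small $\lambda$.*

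**Remark 2.8** The proof of the case $\alpha=\infty$ of [11, Thm. 2.16] deduces $a_\sigma(\lambda)\preceq\lambda$ for a fixed $\sigma$ from the geometric noise condition alone. Proposition 2.7, applied to two disjoint closed balls with noisy labels, shows that this implication fails in general. Theorem 2.3 recovers it, up to an arbitrarily small loss in the exponent, for noise-free labels and almost every analytic boundary.

Behind Theorem 2.3 is a statement that involves neither kernels nor distributions.

**Theorem 2.9** *Let $g$ be a random analytic function. There is a constant $C=C(d,r,\kappa)$ such that, almost surely, for all sufficiently small $\varepsilon>0$ there is a real polynomial $p$ with*

$$\deg p\le C\Big(\log\frac1\varepsilon\Big)^{1-\delta}\log\log\frac1\varepsilon\qquad\text{and}\qquad|p-g|\le\tfrac12|g|+\varepsilon\quad\text{on }Q.$$

**Remark 2.10** Without the term $\frac12|g|$ this degree bound would force $g$ to be entire, again by Bernstein's theorem. We do not claim that our value of $\delta$ is optimal.

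Finally we turn to learning. Given a training set $T$ of size $n$, the L1-SVM returns the minimizer $f_{T,\lambda}$ of $\lambda\|f\|^2_{H_\sigma}+\mathcal R_{l,T}(f)$, where $\mathcal R_{l,T}$ is the empirical hinge risk.

**Theorem 2.11** *In the situation of Theorem 2.3(i), let $\sigma$ be fixed and let $\lambda_n:=n^{-\gamma}$ with $\gamma>1+\frac2{\alpha d}$. Then*

$$\mathbb E_{T\sim P^n}\mathcal R_P(f_{T,\lambda_n})\preceq\frac{(\log n)^{d+1}}n,\qquad n\ge2.$$

## 3 Gaussian RKHS's and polynomials

The two lemmas of this section are routine consequences of the description of $H_\sigma$ in [14]. It states that $H_\sigma$ consists of the functions $f(x)=e^{-\sigma^2|x|^2}\sum_\nu c_\nu x^\nu$ for which

$$\|f\|_{H_\sigma}^2=\sum_\nu\nu!\,(2\sigma^2)^{-|\nu|}c_\nu^2\tag{4}$$

is finite.

**Lemma 3.1** *There is a $C=C(d,\sigma)$ such that every polynomial $p$ of degree at most $k$, $k\ge1$, satisfies*

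$$\big\|e^{-\sigma^2|\cdot|^2}p\big\|_{H_\sigma}\le(Ck)^{k/2}\sup_Q|p|.$$

**Proof:** Bernstein's growth inequality, used in each variable, bounds $p$ on the complex unit polydisc by $(1+\sqrt2)^{dk}\sup_Q|p|$. By Cauchy's estimate this also bounds the coefficients of $p$. There are at most $2^{dk}$ of them, and $\nu!\le k^k$ for $|\nu|\le k$. Now use (4). ■

**Lemma 3.2** *Let $\lambda$ be small and $k:=\lceil4L/\log L\rceil$. For every $f\in H_\sigma$ with $\|f\|_{H_\sigma}\le\lambda^{-1/2}$ there is a polynomial $p$ of degree at most $k$ with $|f-p|\le\lambda$ on $X$.*

**Proof:** By (4) and the Cauchy-Schwarz inequality, $f$ extends to $\mathbb C^d$ with $|f(z)|\le\lambda^{-1/2}e^{2\sigma^2|z|^2}$. Let $p$ be its Taylor polynomial of degree $k\ge4$. For $x\in X$, Cauchy's estimate for $w\mapsto f(wx)$ on the circle $|w|=\sqrt k$ gives

$$|f(x)-p(x)|\le\lambda^{-1/2}e^{2\sigma^2k}\sum_{j>k}k^{-j/2}\le\lambda^{-1/2}e^{2\sigma^2k}k^{-k/2}=\lambda^{3/2-o(1)}.\qquad■$$

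The minimizer $f_{P,\lambda}$ in (1) satisfies $\lambda\|f_{P,\lambda}\|_{H_\sigma}^2\le1$, as a comparison with $f=0$ shows. So Lemma 3.2 applies to $f_{P,\lambda}$, and likewise to $f_{T,\lambda}$.

## 4 Reducing the degree modulo a random analytic function

In this section $g$ is a random analytic function. The constants $c_0,c_1,\dots$ depend only on $d$, $r$ and $\kappa$.

### 4.1 Two elementary estimates

We first record how to divide by a Chebyshev polynomial.

**Lemma 4.1** *Let $k\ge1$ and $j\ge0$.*

*(i) The polynomial $e_j$ is a linear combination of the products $e_\mu e_k^b$ with $0\le\mu<k$ and $\mu+bk\le j$. The absolute values of the coefficients sum to at most $3^{\lfloor j/k\rfloor}$.*

*(ii) We have $e_j=e_kq+q'$ with polynomials $q,q'$ of degree at most $j$ such that $\deg q'<k$, $\|q\|_r\le2j$ and $\|q'\|_r\le1$.*

**Proof:** Both assertions are trivial for $j\le k$. For $j>k$ the product formula for cosines gives

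$$e_j=2e_ke_{j-k}-r^{|j-2k|-j}e_{|j-2k|}.$$

The indices $j-k$ and $|j-2k|$ are smaller than $j$, and their integer quotients by $k$ are at most $\lfloor j/k\rfloor-1$. Both assertions now follow by induction on $j$. ■

The second estimate is a standard small ball bound. We order monomials in $\zeta_1,\dots,\zeta_d$ lexicographically, comparing the exponents of $\zeta_1$ first.

**Lemma 4.2** *Let $\zeta_1,\dots,\zeta_d$ be independent with densities bounded by $K$, and let $\Delta$ be a polynomial with leading term $c\,\zeta^b$. Then for all $t>0$*

$$\Pr\big(|\Delta(\zeta)|<|c|\,t^{|b|}\big)\le2Kt|b|.$$

**Proof:** As a polynomial in $\zeta_1$, $\Delta$ has degree $b_1$. Its top coefficient $\Delta_1(\zeta_2,\dots,\zeta_d)$ has leading term $c\,\zeta_2^{b_2}\cdots\zeta_d^{b_d}$. By induction on the number of variables, $|\Delta_1|\ge|c|t^{|b|-b_1}$ except with probability $2Kt(|b|-b_1)$. Given such $\zeta_2,\dots,\zeta_d$, the variable $\zeta_1$ has distance at least $t$ from all $b_1$ complex roots except with probability $2Ktb_1$. In that case $|\Delta|\ge|\Delta_1|t^{b_1}$. ■

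### 4.2 Products of tails

Let $J:=2d^2$. For an integer $h\ge2$ we put

$$N:=h^{2J+2},\qquad m:=\sqrt N/h,\qquad G:=\sum_{|\nu|<N}\xi_\nu e_\nu .$$

Note that $N/h=m\sqrt N=N^{1-\delta}$. By Markov's inequality and the Borel-Cantelli lemma, almost surely $|\xi_\nu|\le(|\nu|+2)^{\kappa+d+1}$ for all but finitely many $\nu$. Hence $g$ is almost surely analytic near $Q$, and with $c_0:=\kappa+2d+2$ we almost surely have

$$\|G\|_r\le N^{c_0}\qquad\text{and}\qquad\sup_Q|g-G|\le N^{c_0}r^{-N}\tag{5}$$

for all large $h$.

We identify the polynomials of degree less than $N$ with the Euclidean space $\mathbb R^D$ by means of the basis $(e_\nu)_{|\nu|<N}$. Here $D<N^d$. Let $\pi$ be the map that deletes all terms with $|\nu|\ge N$ from a Chebyshev expansion.

There are $2d$ *rounds*. Round $j\in\{1,\dots,2d\}$ uses the degrees

$$k_i:=\sqrt N\,h^{J-jd+i},\qquad i=0,\dots,d,$$

whose dependence on $j$ we suppress. They lie between $\sqrt N$ and $N/h$, and the top degree $k_d$ of round $j$ is the bottom degree $k_0$ of round $j-1$. The *tails* of round $j$ are

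$$z_i:=\sum_{k_{i-1}<|\nu|<N}\xi_\nu e_\nu,\qquad i=1,\dots,d.$$

For $|\nu|<N$ write $\nu_i=\mu_i+b_ik_i$ with $0\le\mu_i<k_i$. Then $|b|\le N/k_1\le m$. We define

$$u_{j,\nu}:=e_\mu\prod_{i=1}^dz_i^{b_i}.$$

**Proposition 4.3** *Almost surely, the following holds for all large $h$. Every polynomial $f$ of degree less than $N$ can be written as*

$$f=\sum_{j=1}^{2d}\sum_{|\nu|<N}v_{j,\nu}\,\pi u_{j,\nu}\qquad\text{with}\qquad\sum_{j,\nu}|v_{j,\nu}|\le N^{c_3N/h}\|f\|_r.$$

**Proof:** Let $M_j$ be the $D\times D$ matrix with columns $\pi u_{j,\nu}$. If (5) holds then $\|u_{j,\nu}\|_r\le N^{c_0m}$, so the operator norm satisfies

$$\|M_j\|\le N^{c_1m},\qquad c_1:=c_0+d.\tag{6}$$

Put $c_2:=\kappa+2d+4$ and $\Lambda:=N^{(c_1+c_2)m\sqrt N}$. We define random subspaces $\mathbb R^D=E_0\supset E_1\supset\dots\supset E_{2d}$ as follows. Let $\Pi_{j-1}$ be the orthogonal projection onto $E_{j-1}$. Then $E_j$ is the span of those left singular vectors of $\Pi_{j-1}M_j:\mathbb R^D\to E_{j-1}$ whose singular values are less than $1/\Lambda$. We claim that

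$$\Pr\big(\text{(5) holds and }\dim E_j>N^{-1/2}\dim E_{j-1}\big)\le1/N.\tag{7}$$

To prove (7), fix $j$ and let $\zeta_i$ be the coefficient of $e_{k_i}(x_i)$ in $g$, for $i=1,\dots,d$. The matrices $M_1,\dots,M_{j-1}$ involve only coefficients $\xi_\nu$ with $|\nu|>k_d$, so $E_{j-1}$ does not depend on $\zeta$. We condition on all coefficients other than $\zeta$. Let $\rho:=\dim E_{j-1}$, which we may assume to be positive, and let the columns of the $D\times\rho$ matrix $V$ be an orthonormal basis of $E_{j-1}$.

The tail $z_i$ is an affine function of $\zeta_i,\dots,\zeta_d$ and does not involve $\zeta_1,\dots,\zeta_{i-1}$. Its leading term is therefore $\zeta_ie_{k_i}(x_i)$. Consequently, the leading term of $u_{j,\nu}$ as a polynomial in $\zeta$ is $\zeta^bw_\nu$, where

$$w_\nu:=e_\mu\prod_ie_{k_i}(x_i)^{b_i}.$$

Since $\deg w_\nu=|\nu|<N$, this is also the leading term of $\pi u_{j,\nu}$.

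Let $W$ be the matrix with columns $w_\nu$. By Lemma 4.1(i), applied in each variable, $W$ is invertible and the columns of $W^{-1}$ have $\ell_1$-norm at most $3^m$. Thus all $\rho$ singular values of $V^\top W$ are at least $(3^m\sqrt D)^{-1}$. The Cauchy-Binet formula for $\det(V^\top WW^\top V)$ has at most $D^\rho$ terms. Hence there is a set $I$ of $\rho$ columns, not depending on $\zeta$, with

$$|\det(V^\top W_I)|\ge(3^mD)^{-\rho}.$$

Now consider $\Delta(\zeta):=\det(V^\top(M_j)_I)$. This is a polynomial of degree at most $\rho m\le N^{d+1}$. By multilinearity of the determinant, its leading coefficient is $\det(V^\top W_I)$. We apply Lemma 4.2 with $K=N^\kappa$ and $t=N^{-\kappa-d-3}$. With conditional probability at least $1-1/N$ it gives

$$|\Delta(\zeta)|\ge(3^mD)^{-\rho}t^{\rho m}\ge N^{-c_2\rho m}.$$

By the Cauchy-Binet formula again, $|\Delta(\zeta)|$ is at most the product of the singular values of $V^\top M_j$. If (5) holds, then (6) and the definition of $E_j$ therefore yield

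$$N^{-c_2\rho m}\le\Lambda^{-\dim E_j}N^{c_1\rho m}.$$

This means $\dim E_j\le\rho/\sqrt N$, and (7) is proved.

The bounds (7) are summable over $h$. So almost surely, for all large $h$, both (5) and $\dim E_{2d}\le DN^{-d}<1$ hold. Fix such an $h$ and put $B:=3\Lambda N^{c_1m}$. We show by induction on $j$ that every $f\in E_j^\perp$ has the form

$$f=M_1v_1+\dots+M_jv_j\qquad\text{with}\qquad\|v_1\|_2+\dots+\|v_j\|_2\le B^j\|f\|_2.$$

For $j=0$ we have $f=0$. For $j\ge1$ the vector $\Pi_{j-1}f$ lies in $E_{j-1}$ and is orthogonal to $E_j$. By the definition of $E_j$ there is a $v_j$ with $\Pi_{j-1}M_jv_j=\Pi_{j-1}f$ and $\|v_j\|_2\le\Lambda\|f\|_2$. The vector $f-M_jv_j$ lies in $E_{j-1}^\perp$ and has norm at most $(1+\Lambda N^{c_1m})\|f\|_2$. Applying the induction hypothesis to it completes the step.

Since $E_{2d}^\perp=\mathbb R^D$, $\|f\|_2\le\|f\|_r$ and $\|v_j\|_1\le\sqrt D\|v_j\|_2$, the assertion follows. ■

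We now replace each tail by the polynomial of low degree that agrees with it on $\{G=0\}$.

**Corollary 4.4** *Almost surely, the following holds for all large $h$. For every polynomial $f$ of degree less than $N$ there is a polynomial $\tilde f$ of degree at most $(d+1)N/h$ such that $\|\tilde f\|_r\le N^{c_4N/h}\|f\|_r$ and*

$$|f-\tilde f|\le N^{c_4N/h}\|f\|_r\big(|G|+r^{-N}\big)\quad\text{on }Q.$$

**Proof:** The polynomial $z_i-G=-\sum_{|\nu|\le k_{i-1}}\xi_\nu e_\nu$ has degree at most $k_i/h$. Hence

$$\tilde u_{j,\nu}:=e_\mu\prod_i(z_i-G)^{b_i}$$

has degree at most $|\mu|+\sum_ib_ik_i/h\le(d+1)N/h$. By (5), both $z_i$ and $z_i-G$ have norm at most $N^{c_0}$ in $\mathcal A_r$. Thus $u_{j,\nu}$ and $\tilde u_{j,\nu}$ have norm at most $N^{c_0m}$, and on $Q$

$$|\pi u_{j,\nu}-u_{j,\nu}|\le N^{c_0m}r^{-N},\qquad|u_{j,\nu}-\tilde u_{j,\nu}|\le mN^{c_0m}|G|.$$

The first bound uses $|e_\nu|\le r^{-|\nu|}$, and the second follows by exchanging one factor at a time. It remains to put $\tilde f:=\sum v_{j,\nu}\tilde u_{j,\nu}$ with the coefficients of Proposition 4.3. ■

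## 5 Relative approximation: proofs of Theorems 2.9 and 2.5

The factor $N^{c_4N/h}$ in Corollary 4.4 is large. It can be absorbed, however, by one Chebyshev polynomial whose degree is still much smaller than $N$.

**Proof of Theorem 2.9:** Let $h$ be so large that (5) and Corollary 4.4 hold, and let $k:=\lceil c_5(N/h)\log N\rceil$ with $c_5$ chosen below. Applying Lemma 4.1(ii) successively in $x_1,\dots,x_d$, each time to the preceding remainder, we obtain

$$G=f_0+\sum_{i=1}^de_k(x_i)f_i,$$

where $\deg f_0\le dk$, and where $\deg f_i<N$ and $\|f_i\|_r\le2N^{c_0+1}$ for $i\ge1$. We define

$$p:=f_0+\sum_{i=1}^de_k(x_i)\tilde f_i .$$

Then $\deg p\preceq N^{1-\delta}\log N$. Since $|e_k|\le r^{-k}$ on $[-1,1]$, a sufficiently large $c_5$ gives

$$|p-G|\le2d\,r^{-k}N^{c_0+1+c_4N/h}\big(|G|+r^{-N}\big)\le\tfrac12\big(|G|+r^{-N}\big)\quad\text{on }Q.$$

Together with (5) this yields, for large $h$,

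$$|p-g|\le\tfrac12|g|+2N^{c_0}r^{-N}\le\tfrac12|g|+r^{-N/2}.$$

Given a small $\varepsilon$, take the least $h$ with $r^{-N/2}\le\varepsilon$. Consecutive values of $N$ have bounded ratios, so $N\sim\log(1/\varepsilon)$, and the assertion follows. ■

For the remaining results we need that $\Gamma$ is regular.

**Lemma 5.1** *Almost surely, $0$ is a regular value of $g$ near $X$ and of the restriction of $g$ to $\partial X$. If moreover $\Gamma\ne\emptyset$, then $\Gamma$ meets the interior of $X$ and $\tau_x\sim|g(x)|$ on $X$.*

**Proof:** By Sard's theorem, the critical values of $g-\xi_0$ and of its restriction to $\partial X$ form a null set. The constant coefficient $\xi_0$ is independent of $g-\xi_0$ and has a density, which proves the first assertion. Hence near each point of $\Gamma$ there are smooth coordinates in which $g$ is one coordinate, and $X$ is either the whole space or a half-space defined by another coordinate. The other assertions follow from this and compactness. ■

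We also use propagation of smallness in the following standard form, a consequence of the two-constants theorem (see [9]). Let $Z$ be a connected complex manifold, let $K\subset Z$ be a closed real ball of full real dimension $\dim_{\mathbb C}Z$ in the real subspace of a holomorphic chart, and let $z\in Z$. Then there are a compact $K'\subset Z$ and a $\theta\in(0,1]$ such that all holomorphic $u$ on $Z$ satisfy

$$|u(z)|\le\big(\sup\nolimits_K|u|\big)^\theta\big(\sup\nolimits_{K'}|u|\big)^{1-\theta}.\tag{8}$$

**Proof of Theorem 2.5:** We work on the event where (5), Corollary 4.4 and Lemma 5.1 hold. Suppose that an entire function $F\ne0$ vanishes on $\Gamma$. Near a point of $\Gamma$ in the interior of $X$, the complex zero set of $g$ is the complexification of $\Gamma$, so $F$ vanishes on it as well. The singular set of $\{F=0\}$ has dimension at most $d-2$. Hence some connected component $Z$ of the regular part of $\{F=0\}$ contains a set $K\subset\Gamma$ as in (8).

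The closure of $Z$ is an analytic set of positive dimension and is thus unbounded. Choose $z\in Z$ and $i$ with $|z_i|\ge r+1$, and let $K'$ and $\theta$ be as in (8).

For a small $\varepsilon>0$ apply Corollary 4.4 to $f(x):=e_j(x_i)$ with $j:=\lfloor\varepsilon N\rfloor$, and let $h\to\infty$. On $\Gamma$ we have $|G|\le N^{c_0}r^{-N}$, and so $|f-\tilde f|\le e^{o(N)}r^{-N}$ on $K$. For $w\in\mathbb C^d$ we have $|e_\nu(w)|\le(2|w|+2)^{|\nu|}$. On $K'\cup\{z\}$ this gives $|\tilde f|\le e^{o(N)}$ and $|f|\le e^{C\varepsilon N}$, with $C$ independent of $\varepsilon$.

If $C\varepsilon<\theta\log r$, then (8) implies $f(z)-\tilde f(z)\to0$, and hence $|f(z)|\le e^{o(N)}$. But $e_j$ has leading coefficient $2^{j-1}r^{-j}$ and all its roots lie in $[-1,1]$, so $|f(z)|\ge2^{j-1}$. This is a contradiction. ■

## 6 Approximation error and learning rates: proofs of Theorems 2.3 and 2.11

With Theorem 2.9 at hand we can use the scaling argument of [4], with a different function at each scale.

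**Proof of Theorem 2.3:** We work on the event where Theorem 2.9 and Lemma 5.1 hold. It does not depend on $\sigma$, $\alpha$ or $P$. Write $s:=\alpha d$.

(i) Let $t:=\lambda^{1/(s+2)}$, let $p$ be the polynomial of Theorem 2.9 for $\varepsilon=t/4$, and put

$$f(x):=\frac4t\,e^{\sigma^2(1-|x|^2)}p(x).$$

Since $\sup_Q|p|\le2\sup_Q|g|+1$, Lemma 3.1 gives

$$\|f\|_{H_\sigma}^2\le t^{-2}\exp\big(CL^{1-\delta}(\log L)^2\big).$$

For $y=\operatorname{sign}g(x)$ we have $yp(x)\ge\frac12|g(x)|-\frac t4$. Therefore $yf(x)\ge1$ if $|g(x)|\ge t$, and $yf(x)\ge-e^{\sigma^2}$ on all of $X$. By Lemma 5.1 and (3),

$$\mathcal R_{l,P}(f)\le(1+e^{\sigma^2})P_X(|g|<t)\preceq t^s.$$

As $\lambda t^{-2}=t^s=\lambda^{s/(s+2)}$, the assertion follows.

(ii) Integrating in the coordinates of Lemma 5.1 gives $P_X(|g|\le t)\preceq t^s$, and hence (3). Near a point of $\Gamma$ in the interior of $X$, choose a bi-Lipschitz chart $\Psi(w,t)$ with $g(\Psi(w,t))=t$. By the reproducing property, every $f\in H_\sigma$ has Lipschitz constant at most $\sqrt2\sigma\|f\|_{H_\sigma}$.

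So for $0<t\le c/(1+\|f\|_{H_\sigma})$ the values of $f$ at $\Psi(w,t)$ and $\Psi(w,-t)$ differ by at most $1$. These points have opposite labels, and thus their hinge losses sum to at least $1$. Integration yields $\mathcal R_{l,P}(f)\succeq(1+\|f\|_{H_\sigma})^{-s}$. Since $\mathcal R_{l,P}=0$, we conclude that

$$a_\sigma(\lambda)\succeq\inf_{R\ge0}\big(\lambda R^2+(1+R)^{-s}\big)\succeq\lambda^{s/(s+2)}.\qquad■$$

The estimation error requires only a standard covering argument.

**Proof of Theorem 2.11:** We may assume that $n$ is large. Let $\lambda:=\lambda_n$ and let $k$ be as in Lemma 3.2. The polynomials provided by that lemma lie in a sup-norm ball of radius $\lambda^{-1/2}+1$ in a space of dimension at most $(k+1)^d$. Hence there is a set $\mathcal N$ of polynomials with $\log|\mathcal N|\preceq L^{d+1}$ such that, for every $T$, some $u\in\mathcal N$ satisfies $|f_{T,\lambda}-u|\le\frac14$ on $X$.

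Let $B_u:=\{(x,y):yu(x)\le\frac14\}$ and let $P_T$ be the empirical measure. For the above $u$, the set $B_u$ contains all pairs misclassified by $f_{T,\lambda}$, and on $B_u$ the hinge loss of $f_{T,\lambda}$ is at least $\frac12$. Thus

$$\mathcal R_P(f_{T,\lambda})\le4\mathcal R_{l,T}(f_{T,\lambda})+\max_{u\in\mathcal N}\big(P(B_u)-2P_T(B_u)\big).$$

A comparison with $f_{P,\lambda}$ shows $\mathbb E\mathcal R_{l,T}(f_{T,\lambda})\le a_\sigma(\lambda)$. Moreover, every event $B$ satisfies

$$\mathbb Ee^{\frac n2(P(B)-2P_T(B))}=e^{nP(B)/2}\big(1-(1-e^{-1})P(B)\big)^n\le1.$$

By Jensen's inequality the maximum therefore has expectation at most $\frac2n\log|\mathcal N|$. Finally, Theorem 2.3 and the choice of $\gamma$ give $a_\sigma(\lambda_n)\preceq1/n$. ■

## 7 Exceptional boundaries: proof of Theorem 2.6

The obstruction is a boundary whose complex continuation returns to $X$ in the interior of one class. A polynomial cannot change sign across one of the two sheets without doing so across the other. This parity argument is classical in real algebraic geometry (see e.g. [1]). We need a quantitative version of it for a dense set of analytic functions.

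**Lemma 7.1** *The functions $g$ with the following property are dense in $\mathcal U$. There are a real polynomial $W$, irreducible over $\mathbb C$, and zeros $z_0,z_1$ of $W$ in the interior of $X$ with $\nabla W(z_i)\ne0$, such that $g<0$ near $z_0$ and $\operatorname{sign}g=\operatorname{sign}W$ near $z_1$.*

**Proof:** It suffices to approximate a polynomial $g_0\in\mathcal U$. Choose an integer $E>\deg g_0$ and a small $\varepsilon>0$, so that $g_1:=g_0+\varepsilon x_2^E$ lies in $\mathcal U$. Put $R:=1+(x_1/2r)^{2E-1}$. Since $\|R-1\|_r\le\frac12$, the binomial series gives $\sqrt R\in\mathcal A_r$. By Sard's theorem there are arbitrarily small $b>0$ such that $b$ and $-b$ are regular values of $g_1/\sqrt R$, attained at interior points $z_1$ and $z_0$ of $X$, respectively. We put

$$g:=g_1-b\sqrt R,\qquad W:=g_1^2-b^2R=g\cdot(g_1+b\sqrt R).$$

Only the irreducibility of $W$ remains to be checked. Give $x_1$ the weight $2E$, $x_2$ the weight $2E-1$, and all other variables the weight $1$. The part of $W$ of highest weight is $\varepsilon^2x_2^{2E}-b^2(x_1/2r)^{2E-1}$. It is irreducible because the two exponents are coprime. A nontrivial factorization of $W$ would induce one of this part. ■

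We use the following theorem of Sadullaev [10]. Let $V\subset\mathbb C^d$ be an irreducible algebraic variety, and let $K,K'\subset V$ be compact, with $K$ not pluripolar in the regular part of $V$. Then there is a $C$ such that $\sup_{K'}|q|\le C^{\deg q}\sup_K|q|$ for all polynomials $q$.

**Lemma 7.2** *Let $g$ be as in Lemma 7.1 and $P=P_g$. Then $a_\sigma(\lambda)\ge\exp(-CL/\sqrt{\log L})$ for some $C$ and all small $\lambda$.*

**Proof:** Let $B$ be the closed unit ball of $\mathbb R^{d-1}$. For $i=0,1$ let $\gamma_i:B\to X$ be a real-analytic parametrization of a small piece of $\{W=0\}$ around $z_i$. Choose a vector $v$ transversal to both pieces and a small $t_0>0$. Then

$$\Phi_i(w,t):=\gamma_i(w)+tv,\qquad w\in B,\ |t|\le t_0,$$

are bi-Lipschitz maps into $X$. The label is constant on the image of $\Phi_0$, whereas $\Phi_1(w,t)$ and $\Phi_1(w,-t)$ have opposite labels for $t\neq0$.

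The sets $\gamma_i(B)$ are real balls in holomorphic charts of the complex variety $\{W=0\}$, and hence are not pluripolar in it. By Sadullaev's theorem and Cauchy's estimate there is a $C_0\ge e$ such that

$$\sup_B\big(|q\circ\gamma_{i'}|+|\nabla(q\circ\gamma_{i'})|\big)\le C_0^k\sup_B|q\circ\gamma_i|\tag{9}$$

for all $i,i'\in\{0,1\}$, all $k\ge1$ and all polynomials $q$ of degree at most $k$.

Let $k$ and $p$ be given by Lemma 3.2 for $f_{P,\lambda}$, and put $S:=\{x\in X:p(x)\operatorname{sign}g(x)<\frac14\}$. The hinge loss of $f_{P,\lambda}$ exceeds $\frac12$ almost everywhere on $S$, so $\operatorname{vol}S\preceq a_\sigma(\lambda)$. It thus suffices to bound $\operatorname{vol}S$ from below.

Write $p(x+tv)=\sum_{j=0}^kp_j(x)t^j$ and $A_j:=\max_i\sup_B|p_j\circ\gamma_i|$. The polynomials $t\mapsto p(\Phi_i(w,t))$ are bounded by $\lambda^{-1/2}+1$ on $[-t_0,t_0]$, and so $A_j\le C^ke^L\le e^{2L}$. We define

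$$F(u):=\max_j(\log A_j-ju),\qquad\omega:=k\log C_0+3,\qquad M:=\big\lceil2\sqrt{L/\omega}\big\rceil+1,\qquad U:=2\omega M.$$

Note that $U\preceq L/\sqrt{\log L}$. If $F(U)<-\log(4k+4)$, then $|p|<\frac14$ on $\Phi_0(B\times[0,e^{-U}])$. In this case $\operatorname{vol}S\succeq e^{-U}$ and we are done. We may therefore assume that $F(0)-F(U)\le3L$.

The function $F$ is convex and piecewise affine, with nonpositive integer slopes. Split $[0,U]$ into $M$ intervals of length $2\omega$. If the slope changed inside each of them, we would have

$$F(0)-F(U)\ge2\omega\big(0+1+\dots+(M-1)\big)\ge4L.$$

Hence there are $j$ and $u_0\in[\omega,U]$ with $F(u)=\log A_j-ju$ for $|u-u_0|\le\omega$. Evaluating at $u_0\pm\omega$ gives

$$A_{j'}e^{-j'u_0}\le e^{-\omega|j'-j|}A_je^{-ju_0}\qquad\text{for all }j'.$$

For $\frac12e^{-u_0}\le|t|\le e^{-u_0}$ it follows that

$$\sum_{j'\ne j}A_{j'}|t|^{j'}\le2A_j|t|^j\sum_{l\ge1}(2e^{-\omega})^l\le8e^{-\omega}A_j|t|^j<\tfrac12C_0^{-k}A_j|t|^j.\tag{10}$$

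Let $i:=0$ if $j$ is odd and $i:=1$ if $j$ is even. Let $B'$ consist of the points of $B$ within distance $\frac12C_0^{-k}$ of a maximizer of $|p_j\circ\gamma_i|$. By (9) we have $|p_j\circ\gamma_i|\ge\frac12C_0^{-k}A_j$ on $B'$. For $w\in B'$ and $t$ as in (10), the value $p(\Phi_i(w,t))$ therefore has the sign of $p_j(\gamma_i(w))t^j$. By the choice of $i$, one of the two points $\Phi_i(w,\pm t)$ lies in $S$. We conclude that

$$\operatorname{vol}S\succeq C_0^{-k(d-1)}e^{-U}\ge\exp\big(-CL/\sqrt{\log L}\big).\qquad■$$

**Proof of Theorem 2.6:** For fixed $\lambda$, the value $a_\sigma(\lambda)$ for $P_g$ is continuous in $g\in\mathcal U$. Indeed, the infimum in (1) may be restricted to functions bounded by $\lambda^{-1/2}$. Since the zero set of $g$ is a null set, the volume of $\{\operatorname{sign}g'\ne\operatorname{sign}g\}$ tends to $0$ as $g'\to g$. Hence the sets

$$\mathcal F_j:=\{g\in\mathcal U:a_\sigma(\lambda)\le j\lambda^{1/j}\text{ for all }0<\lambda\le1\},\qquad j\ge1,$$

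are closed in $\mathcal U$. By Lemmas 7.1 and 7.2 they have empty interior. Every $g$ for which $P_g$ is approximated with a positive exponent lies in one of them. ■

## References

[1] F. Acquistapace, C. Andradas, and F. Broglia. Separation of semialgebraic sets. *J. Amer. Math. Soc.*, 12:703–728, 1999.

[2] M. Ancona. Exponential rarefaction of maximal real algebraic hypersurfaces. arXiv:2009.11951, 2020.

[3] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.*, 7:345–356, 1973.

[4] D.-R. Chen, Q. Wu, Y. Ying, and D.-X. Zhou. Support vector machine soft margin classifiers: error analysis. *J. Mach. Learn. Res.*, 5:1143–1175, 2004.

[5] D. Coman, N. Levenberg, and E. A. Poletsky. Smooth submanifolds intersecting any analytic curve in a discrete set. *Math. Ann.*, 332:55–65, 2005.

[6] D. N. Diatta and A. Lerario. Low degree approximation of random polynomials. arXiv:1812.10137, 2018.

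[7] T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.*, 49:3153–3180, 2021.

[8] B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27:217–238, 1992.

[9] M. Klimek. *Pluripotential Theory.* Oxford University Press, 1991.

[10] A. Sadullaev. An estimate for polynomials on analytic sets. *Math. USSR-Izv.*, 20:493–502, 1983.

[11] C. Scovel and I. Steinwart. Fast rates for support vector machines. Preprint, Los Alamos National Laboratory, 2003.

[12] S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. *Anal. Appl.*, 1:17–41, 2003.

[13] I. Steinwart and A. Christmann. *Support Vector Machines.* Springer, New York, 2008.

[14] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52:4635–4643, 2006.

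[15] I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.*, 35:575–607, 2007.

## 8 Appendix

Here we treat noisy labels. We use the Remez inequality of [3]: if $E\subset X$ has positive volume and $\deg q\le k$, then

$$\sup_X|q|\le\Big(\frac{4d\operatorname{vol}X}{\operatorname{vol}E}\Big)^k\sup_E|q|.$$

Applying it to the part of $E$ where $|q|$ is at most twice its mean over $E$ gives $\sup_X|q|\le C_E^k\int_E|q|\,dx$ for $k\ge1$.

**Proof of Proposition 2.7:** After exchanging the labels if necessary, there are a $c>0$ and a set $E$ of positive volume on which $\frac12+c\le\eta\le1-c$ and the density of $P_X$ is at least $c$. At a point of $E$, the conditional excess hinge risk of a value $v$ is at least $(2\eta-1)(1-v)$ if $v\le1$, and equals $(1-\eta)(v-1)$ if $v>1$. Hence $f:=f_{P,\lambda}$ satisfies $\int_E|f-1|\,dx\le c^{-2}a_\sigma(\lambda)$.

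With $k$ and $p$ from Lemma 3.2, the Remez inequality for $p-1$ yields

$$\sup_X|f-1|\le C^k\big(a_\sigma(\lambda)+\lambda\big).$$

If the left-hand side is less than $1$, then $f>0$ on $X$, and $a_\sigma(\lambda)$ is at least the positive constant $\int_{\{\eta<1/2\}}(1-2\eta)\,dP_X$. Otherwise $a_\sigma(\lambda)\ge C^{-k}-\lambda\ge\frac12C^{-k}$ for small $\lambda$. Since $k\sim L/\log L$, the assertion follows in both cases. ■
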